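# Statistical limits of bilevel cross-validation

Claude

*Autonomous unpublished manuscript*

**Abstract** Bilevel programming can cross-validate many hyperparameters at once, such as a weight and a tube width for every group of samples in support vector regression. This paper determines the statistical value of the global solution of that program. In a linear model with $d$ features, where the hyperparameters shape the loss, the sample size drops out: the cross-validation objective converges to a sum of only $d$ independent random functions. The selected hyperparameters therefore need not converge to the best ones. We compute the resulting price and derive the optimal validation loss and number of folds. For $G$ group weights, we find the risk at every ratio $G/d$. Tuning matches the best fixed weights only as this ratio tends to zero. It can be worse than not tuning, and it reproduces the unweighted fit as the ratio tends to infinity. Training on one of many folds and validating on the rest removes the obstruction.

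**Keywords** Model selection · Cross-validation · Bilevel programming · Support vector regression · Asymptotic efficiency

## 1 Introduction

Loss functions usually contain adjustable constants. Support vector regression (SVR) has a tube width, robust regression has a threshold, and pooled data can be given one weight per source. Bilevel programming can tune many such hyperparameters, and validation-driven weighting of training data is now common (Ren et al. 2018).

Moore et al. (2011) gave scalable algorithms for the bilevel cross-validation (CV) problem. They applied them to multiSVR, in which each group of samples has its own weight and tube width, with the aims of improving prediction and revealing the quality of the groups. They closed by asking which models profit from many hyperparameters, whether the hyperparameters need regularization, and how the validation loss should be paired with the training loss. These questions concern the solution of the program, whichever algorithm finds it.

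One might expect abundant data to settle them. In a correctly specified model, however, these hyperparameters change only the variance of the fit. With $n$ samples, the possible gain is of order $1/n$. Oracle inequalities for CV have remainders of at least this order (van der Vaart et al. 2006; Feng and Simon 2019), so they bound the cost of tuning without determining it.

Earlier sharp results are of two kinds. When the dimension grows and the choice is sufficiently restricted, data-driven selection is optimal to first order (Li 1987; Hansen and Racine 2012; Bellec and Koriyama 2023). In fixed dimension, leave-one-out CV behaves like a penalized training error (Stone 1977). Its choice can then remain random, as is known for variable selection (Shao 1993), model averaging (Zhang and Liu 2019) and regularization (Adusumilli et al. 2025). The effects of the validation loss and the number of folds have been studied for nonparametric problems (Leung 2005; Arlot and Lerasle 2016).

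This paper answers the three questions for hyperparameters that shape the loss in linear regression.

- The effective sample size for tuning is the number of features. Unlimited data do not make the selected hyperparameters consistent.
- The price of tuning has a closed form as the number of features grows. It is smallest when a specific mixture of the training and validation losses is the negative log-likelihood. Two folds can beat every larger number.
- For group weights, the risk is given at every ratio of groups to features. With many groups, leave-one-out CV discards the noisy ones, yet reproduces their noise by reweighting the clean ones.

To our knowledge, the price formula, the optimal pairing and the risk curve are new. The proofs use classical M-estimation, Stone's expansion, and the Gaussian comparison method of Gordon (1988) and Thrampoulidis et al. (2015).

Section 2 fixes notation and Sect. 3 states the bilevel problem. Section 4 gives its large-sample limit. Sections 5 and 6 treat few and many hyperparameters, respectively. Section 7 gives a remedy, and Sect. 8 concludes. The longer proofs are in the appendices.

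## 2 Notation and definitions

The transpose and Euclidean norm of a vector are written $\mathbf x'$ and $|\mathbf x|$, and $t_+=\max(t,0)$. The letter $K$ denotes a constant that may change between occurrences.

The data are $n$ independent copies of $(\mathbf x,g,y)$, with features $\mathbf x\in\mathbb R^d$, group $g\in\{1,\dots,G\}$ and response
$$y=\mathbf x'\mathbf w^\circ+e .$$
Square-integrable functions of $(e,g)$ form a Hilbert space $\mathcal H$, with inner product $\langle f,\tilde f\rangle=\mathbb E f\tilde f$ and norm $\|f\|$.

**Definition 1** A *Gaussian sketch* is a process $W:\mathcal H\to\mathbb R^d$ whose $d$ coordinates are independent centered Gaussian processes with covariance $\langle\cdot,\cdot\rangle$.

On a finite-dimensional subspace, $W$ is a standard Gaussian matrix in any orthonormal basis. We always use continuous versions of Gaussian processes.

## 3 Bilevel cross-validation problem

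Let $\Gamma\subset\mathbb R^m$ be a compact set of hyperparameters. Given training losses $\ell_\gamma$ and one validation loss $\ell_0$, the program is
$$
\begin{aligned}
\min_{\gamma\in\Gamma}\ &\mathcal L_{\rm out}(\gamma)=\operatorname*{avg}_{\text{splits}}\frac1{|\Omega_{val}|}\sum_{j\in\Omega_{val}}\ell_0\big(y_j-\mathbf x_j'\mathbf w(\gamma,\Omega_{trn}),g_j\big)\\
\text{s.t. }&\mathbf w(\gamma,\Omega)=\arg\min_{\mathbf w}\Big\{\tfrac12|\mathbf w|^2+\sum_{j\in\Omega}\ell_\gamma(y_j-\mathbf x_j'\mathbf w,g_j)\Big\}.
\end{aligned}\tag{1}
$$
Let $\hat\gamma_n$ be a global solution. Write $\mathbf w(\gamma)$ for the model trained on all the data. The final model is $\hat{\mathbf w}=\mathbf w(\hat\gamma_n)$.

The data are divided into $T$ equal blocks. A split trains on $k$ blocks and validates on the others, and the average in (1) is over all such splits. Ordinary $T$-fold CV has $k=T-1$. We call $k=1$ *inverted* CV. Put
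$$\tau=k/T,\qquad \lambda=(1-\tau)/\tau,\qquad s=T-1 .$$
We also treat leave-one-out CV (LOO), for which $\tau=1$, $\lambda=0$ and $T=s=\infty$ in all formulas.

### 3.1 Assumptions

The following conditions hold throughout.

**(A1)** The vector $\mathbf x$ is independent of $(e,g)$, and $\Sigma=\mathbb E\mathbf x\mathbf x'$ is finite and invertible. The noise has mean zero, finite variance and a density in each group.

**(A2)** The loss $\ell_\gamma(r,g)$ is convex in $r$. Its derivative satisfies $|\psi_\gamma-\psi_{\tilde\gamma}|\le K(1+|r|)|\gamma-\tilde\gamma|$ and is an indefinite integral of a uniformly bounded function $\dot\psi_\gamma$. For each $\gamma$, the function $\dot\psi$ is jointly continuous at $(\gamma,r)$ for almost every $r$.

**(A3)** $\mathbb E\psi_\gamma(e,g)=0$ and $a_\gamma:=\mathbb E\dot\psi_\gamma(e,g)>0$.

The validation loss also satisfies (A2) and (A3), but need not be convex. We scale it so that $a_0=1$.

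The multiSVR loss $\frac12C_g(|r|-\epsilon_g)_+^2$ qualifies when the noise in each group is symmetric and has mass outside the tube. So does the Huber loss, for symmetric noise with mass inside the threshold.

Define the *influence function* $\phi_\gamma=\psi_\gamma/a_\gamma\in\mathcal H$ and its variance $v(\gamma)=\|\phi_\gamma\|^2$. Let $\gamma^\star$ minimize $v$, with corresponding values $\phi^\star$ and $v^\star$. Likewise, $\phi_0=\psi_0$ and $v_0=\|\phi_0\|^2$. Two results need one more condition.

**(A4)** The set $\Gamma$ is convex with nonempty interior, and $\gamma\mapsto\phi_\gamma\in\mathcal H$ has a Hölder continuous derivative.

This holds for multiSVR when the noise densities are Lipschitz. It makes $\gamma\mapsto W\phi_\gamma$ continuously differentiable.

### 3.2 The weighting problem

Our main example is multiSVR with zero tube widths. The groups are equally likely, and the noise in group $g$ has mean zero and variance $\sigma_g^2$. The losses are $\ell_c=c_gr^2/2$ and $\ell_0=r^2/2$, where the weights $c_g\ge0$ have average one.

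Here $\phi_c=c_ge$. We identify $\phi_c$ with $c$, so that $\|c\|^2=G^{-1}\sum_g\sigma_g^2c_g^2$ and $\phi_0=1$. Then $v_0$ and $v^\star$ are the arithmetic and harmonic means of the variances, and $c_g^\star=v^\star/\sigma_g^2$. Every $c$ with average one satisfies
$$\langle c-c^\star,c^\star\rangle=0,\qquad \|c\|^2=v^\star+\|c-c^\star\|^2.\tag{2}$$
Write $\Delta=v_0-v^\star$ for the gain from ideal weighting.

## 4 The large-sample limit

Let $W,W_1,W_2,\dots$ be independent Gaussian sketches. Set
$$S(f,\tilde f)=\frac1s\sum_{i=1}^s(W_if)'(W_i\tilde f),$$
with $S=d\langle\cdot,\cdot\rangle$ for LOO, and define
$$Q(\phi)=|W(\phi-\phi_0)|^2+\lambda S(\phi,\phi)+2S(\phi,\phi_0).\tag{3}$$

**Theorem 1** (Limit of Cross-Validation) *Let $n\to\infty$ with everything else fixed. There are random numbers $\beta_n$, not depending on $\gamma$, such that*
$$\Big(2n\mathcal L_{\rm out}(\gamma)-\beta_n,\ \sqrt n\,\Sigma^{1/2}(\mathbf w(\gamma)-\mathbf w^\circ)\Big)\Rightarrow\big(Q(\phi_\gamma),\,W\phi_\gamma\big)$$
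*as processes in the uniform norm on $\Gamma$. Every subsequential limit in law of $\big(\hat\gamma_n,\sqrt n\,\Sigma^{1/2}(\hat{\mathbf w}-\mathbf w^\circ)\big)$ has the form $(\hat\gamma,W\phi_{\hat\gamma})$, where $\hat\gamma$ minimizes $Q(\phi_\gamma)$.*

The proof is in Appendix A. The excess mean squared error of $\mathbf w$ on new data is $|\Sigma^{1/2}(\mathbf w-\mathbf w^\circ)|^2$. We therefore call
$$R=\mathbb E|W\phi_{\hat\gamma}|^2$$
the *asymptotic risk* of the tuned model. All results hold however ties are broken. The best fixed hyperparameters have risk $dv^\star$.

Since $\mathbb EQ(\phi_\gamma)=d\,(v(\gamma)/\tau+v_0)$, CV aims at the right target. But $Q$ is a sum of only $d$ independent terms. Its first part pulls the model toward $W\phi_0$, the fit associated with the validation loss. For LOO, (3) has the form of the Hessian sketch of Pilanci and Wainwright (2016), centered at $\phi_0$.

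For finite $T$, adding a constant turns $Q$ into
$$\tilde Q(\phi)=|W(\phi-\phi_0)|^2+\lambda^{-1}S(\lambda\phi+\phi_0,\lambda\phi+\phi_0).\tag{4}$$

**Theorem 2** (Inconsistency of the Hyperparameters)

(a) *Assume* (A4). *Suppose that $\gamma^\star\pm\mathbf u\in\Gamma$ for some direction $\mathbf u$ along which $\phi_\gamma$ has a nonzero derivative at $\gamma^\star$. Unless the scheme is LOO and $\phi_0=\phi^\star$,*
$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\mathbb P(|\hat\gamma_n-\gamma^\star|\le\eta)=0 .$$

(b) *In the weighting problem, let $T$ be finite and $G-1\le ds$. Every nonempty relatively open set of weights is selected with probability bounded away from zero as $n\to\infty$.*

*Proof* (a) Let $f$ be the directional derivative. If $\gamma^\star$ minimizes $Q$, then
$$(Wf)'W(\phi^\star-\phi_0)+S(f,\lambda\phi^\star+\phi_0)=0 .$$
The left side is a polynomial in Gaussian variables, with variance at least
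$$d\|f\|^2\big(\|\phi^\star-\phi_0\|^2+\|\lambda\phi^\star+\phi_0\|^2/s\big).$$
This is positive outside the excepted case, because $a_{\gamma^\star}>0$ forces $\phi^\star\ne0$. Hence the polynomial vanishes with probability zero. The functions with a minimizer within $\eta$ of $\gamma^\star$ form a closed set, so the portmanteau theorem gives the claim.

(b) Fix feasible weights $\bar c$. Take $W=0$, and choose $W_1,\dots,W_s$ whose common kernel is the line through $\lambda\bar c+1$. Then $\bar c$ is the unique minimizer of (4). For nearby matrices, which have positive probability, all minimizers are near $\bar c$. Apply the portmanteau theorem again. □

Thus CV may rank the groups in exactly the wrong order, however large the sample. The exception in (a) is real. If the weighting problem is validated by LOO with weights $c^\star$, then $Q(c)=|W(c-c^\star)|^2+2dv^\star$ and $R=dv^\star$. That choice requires knowing the answer in advance.

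## 5 The price of tuning

We now let the number of features grow, keeping the losses and the law of $(e,g)$ fixed. Let $f_1,\dots,f_m$ be the partial derivatives of $\phi_\gamma$ at $\gamma^\star$, and let $M$ be their Gram matrix. Define
$$\phi_{\rm mix}=(1-\tau)\phi^\star+\tau\phi_0,\qquad \mathbf b=(\langle f_i,\phi_{\rm mix}\rangle)_{i\le m}.$$

**Theorem 3** (Price of Tuning) *Assume* (A4). *Suppose that $\gamma^\star$ is unique and interior, and that $v(\gamma^\star+\mathbf u)=v^\star+\mathbf u'J\mathbf u+o(|\mathbf u|^2)$ with $J$ positive definite. Put $\mu=\operatorname{tr}(J^{-1}M)$. Then*
$$\lim_{d\to\infty}(R-dv^\star)=\Big(1+\frac1s\Big)\Big(\mu\|\phi_{\rm mix}\|^2+\mathbf b'J^{-1}\mathbf b\Big)-\mu v^\star .\tag{5}$$

The proof is in Appendix B. The number $\mu$ is an effective count of hyperparameters. Roughly, tuning transfers $\mu$ of the $d$ directions of the model from the training loss to a mixture of the two losses.

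### 5.1 The best validation loss

Suppose the noise densities $p_g$ are absolutely continuous, with score $\vartheta=-p_g'/p_g$ and finite Fisher information $\mathcal I=\|\vartheta\|^2$.

**Corollary 1** (Optimal Pairing) *If $M\neq0$, the price* (5) *is at least $\mu\big((1+1/s)/\mathcal I-v^\star\big)$. Equality holds if and only if*
$$(1-\tau)\phi^\star+\tau\phi_0=\vartheta/\mathcal I.\tag{6}$$

*Proof* Integration by parts gives $\langle\phi_\gamma,\vartheta\rangle=\langle\phi_0,\vartheta\rangle=1$. By Cauchy–Schwarz, $\|\phi_{\rm mix}\|^2\ge1/\mathcal I$, with equality exactly under (6). Differentiating $\langle\phi_\gamma,\vartheta\rangle=1$ shows that (6) also gives $\mathbf b=0$. □

Equation (6) defines an admissible validation loss whenever $-\log p_g$ has the smoothness required in (A2). For LOO, the best validation loss is the negative log-likelihood, even though the model is judged by squared error. For finitely many folds, it should go beyond the likelihood, away from the training loss.

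### 5.2 The best number of folds

In the weighting problem, (2) gives $J=M$, $\mu=G-1$, $\|\phi_{\rm mix}\|^2=v^\star+\tau^2\Delta$ and $\mathbf b'J^{-1}\mathbf b=\tau^2\Delta$. Table 1 lists the resulting prices.

**Table 1** Price of tuning $G$ weights. The example has two groups with variances 1 and 9

| Scheme | Price (5) | Example |
|---|---|---|
| Ordinary $T$-fold | $\frac{(G-1)v^\star}{T-1}+\frac{T-1}{T}G\Delta$ | 5.00 for $T=2$, 5.57 for $T=5$ |
| LOO | $G\Delta$ | 6.40 |
| Inverted $T$-fold | $\frac{(G-1)v^\star}{T-1}+\frac{G\Delta}{T(T-1)}$ | 0.77 for $T=5$ |

Compare ordinary $T$-fold CV with LOO. The table shows that LOO is best exactly when $G\Delta\le(G-1)v^\star$, and that two folds are best exactly when $G\Delta\ge3(G-1)v^\star$. The more there is to gain from weighting, the fewer folds one should use.

## 6 Many hyperparameters

Consider the weighting problem as $G,d\to\infty$ with $G/d\to\kappa\in(0,\infty)$. Assume that the $\sigma_g$ lie in a fixed compact subset of $(0,\infty)$, and that their empirical law converges to the law of a nonconstant variable $\sigma$. The symbols $v_0,v^\star,\Delta$ now denote limits, and $c^\star=v^\star/\sigma^2$.

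Let $h,\tilde h$ be standard normal, with $\sigma,h,\tilde h$ independent. For random variables, put $\langle f,\tilde f\rangle=\mathbb E\sigma^2f\tilde f$ and
$$N(f)=\big(\|f\|-\sqrt\kappa\,\mathbb E\sigma hf\big)_+,\qquad \tilde N(f)=\big(\|f\|-\sqrt{\kappa/s}\,\mathbb E\sigma\tilde hf\big)_+ .$$
Let $P(c)=\lambda^{-1}\tilde N(\lambda c+1)^2$ for finite $T$, and $P(c)=2\mathbb E\sigma^2c$ for LOO. The limit is described by a deterministic convex program over square-integrable functions of $(\sigma,h,\tilde h)$:
$$\min_c\ F(c)=N(c-1)^2+P(c)\qquad\text{s.t. } c\ge0,\quad\mathbb Ec=1.\tag{7}$$

**Theorem 4** (Risk Curve) *Problem* (7) *has a solution $c$. Put $A=N(c-1)/\|c-1\|$, with $0/0=0$, and*
$$\rho(\kappa)=\|1+A(c-1)-c^\star\|^2 .$$
*If $\hat c$ minimizes $Q$, then in probability and in mean,*
$$|W\hat c|^2/d\to v^\star+\rho(\kappa),\qquad |W\hat c-W1|^2/d\to N(c-1)^2 .$$
*In particular, $R/d\to v^\star+\rho(\kappa)$.*

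Ideal weighting corresponds to $\rho=0$, and no weighting to $\rho=\Delta$. The second limit measures the distance from the tuned model to the unweighted fit.

**Theorem 5** (Shape of the Risk Curve)

(a) *For every scheme and every $\kappa>0$, $\rho(\kappa)>0$.*

(b) *As $\kappa\to0$, $\rho(\kappa)/\kappa\to\tau^2(1+1/s)\Delta+v^\star/s$.*

(c) *For LOO, fix $\kappa<1$ and let $\sigma=1+\eta\chi$ with $\chi$ bounded and nonconstant. Then $\rho(\kappa)/\Delta\to\kappa/(1-\kappa)$ as $\eta\to0$.*

(d) *As $\kappa\to\infty$, $\rho(\kappa)\to\Delta$. For finite $T$, $\min F=0$, and hence $N(c-1)=0$, for all large $\kappa$. For LOO, $N(c-1)^2=O(1/\kappa)$ and $\mathbb E\sigma^2c\to\operatorname{ess\,inf}\sigma^2$.*

Both theorems are proved in Appendix C. By (c), tuning can be worse than not tuning once $G>d/2$. By (d), the curve then returns to the risk of the unweighted fit, so it need not be monotone.

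The last statement of (d) shows how the selected weights can mislead. Under LOO they concentrate on the cleanest groups, so they look successful. Nevertheless, the model they produce is the unweighted fit to all the data, including its noise.

For finite $T$, further hyperparameters cannot prevent this collapse. Enlarging $\Gamma$, for example by tuning all the tube widths, only lowers the minimum of (4). For large $\kappa$, we therefore still have $|W(\phi_{\hat\gamma}-\phi_0)|^2=o_P(d)$.

So far, $n$ has tended to infinity first. For Gaussian data the limits may be taken together.

**Proposition 1** (Joint Limit) *Let $T$ be finite, $\mathbf x\sim\mathcal N(0,I_d)$, the noise Gaussian in each group, and $|\mathbf w^\circ|$ bounded. Let each block contain exactly $n/(GT)$ samples of each group. If $G/d\to\kappa$ as above and $n/(dG)\to\infty$, then*
$$\frac nd|\hat{\mathbf w}-\mathbf w^\circ|^2\to v^\star+\rho(\kappa)\quad\text{in probability}.$$

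## 7 Inverted cross-validation

Shao (1993) and Yang (2007) showed that consistent selection among parametric procedures calls for validation sets that dominate the sample. Their idea also removes the present obstruction.

**Theorem 6** (Efficiency of Inverted CV) *Suppose $\gamma^\star$ is unique. For every $d$, every $\Gamma$ and every admissible validation loss, inverted CV satisfies $\hat\gamma\to\gamma^\star$ in probability and $R\to dv^\star$ as $T\to\infty$.*

*Proof* Here $\lambda=s\to\infty$. The variable $\sup_\gamma|W\phi_\gamma|^2$ is integrable. By the uniform law of large numbers, $Q(\phi_\gamma)/\lambda\to dv(\gamma)$ uniformly in probability. Hence $\hat\gamma\to\gamma^\star$, and dominated convergence gives the risk. □

Inversion leaves the form of (1) unchanged, so existing bilevel solvers apply. It also divides the total size of the training sets by $T-1$. A classical alternative outside the bilevel framework is to minimize an estimate of $v(\gamma)$ directly (Jaeckel 1971).

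## 8 Conclusions

For hyperparameters that shape the loss, the capacity of ordinary CV is set by the number of features. Group weights are tuned efficiently only when they are few relative to that number. Beyond this range, more data do not help, and the procedure itself must change. Two effective changes are to match the validation loss to the noise and to exchange the training and validation sets.

The analysis assumes a correctly specified linear model, features independent of the noise, and losses with Lipschitz derivatives. The ridge penalty in (1) is asymptotically negligible. The results therefore do not concern the regularization strength, for which inverted CV may be poorly calibrated. What replaces (6) and (7) when the sample size is proportional to the number of features remains open.

## Appendix A: Proof of Theorem 1

We use two standard facts about functions indexed by a compact subset of Euclidean space.

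1. If the functions have an integrable envelope and are almost surely continuous at each parameter, their mean is continuous and their sample averages converge to it uniformly in probability (Newey and McFadden 1994, Lemma 2.4).
2. If they are square-integrable and Lipschitz in the parameter with a square-integrable constant, they obey the uniform central limit theorem (van der Vaart 1998, Example 19.7).

All remainders below are uniform in $\gamma$.

### A.1 The trained models

For a union of blocks $\Omega$, or for the whole sample, put
$$z_\Omega(\phi)=\frac{\sqrt n}{|\Omega|}\sum_{j\in\Omega}\Sigma^{-1/2}\mathbf x_j\phi(e_j,g_j),\qquad
H_\Omega(\gamma,\mathbf u)=\frac1{|\Omega|}\sum_{j\in\Omega}\dot\psi_\gamma(e_j-\mathbf x_j'\mathbf u,g_j)\,\mathbf x_j\mathbf x_j' .$$
By the first fact, $H_\Omega$ converges uniformly on $\Gamma\times\{|\mathbf u|\le1\}$ to a continuous limit, which equals $a_\gamma\Sigma$ at $\mathbf u=0$. With probability tending to one, the training objective divided by $|\Omega|$ is therefore uniformly strongly convex on a fixed ball around $\mathbf w^\circ$.

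By the second fact and (A3), its gradient at $\mathbf w^\circ$ is $O_P(n^{-1/2})$. Convexity gives $\mathbf w(\gamma,\Omega)-\mathbf w^\circ=O_P(n^{-1/2})$. Integrating $H_\Omega$ along this segment in the optimality condition yields
$$\sqrt n\,\Sigma^{1/2}(\mathbf w(\gamma,\Omega)-\mathbf w^\circ)=z_\Omega(\phi_\gamma)+o_P(1).\tag{A.1}$$
The same Hessian argument applies to $\ell_0$. For bounded $\mathbf z$ and $\mathbf u=n^{-1/2}\Sigma^{-1/2}\mathbf z$, it gives
$$\frac{2n}{|\Omega|}\sum_{j\in\Omega}\big[\ell_0(e_j-\mathbf x_j'\mathbf u,g_j)-\ell_0(e_j,g_j)\big]=|\mathbf z|^2-2\mathbf z'z_\Omega(\phi_0)+o_P(1).\tag{A.2}$$

### A.2 Finitely many blocks

The processes $z_\Omega$ of the individual blocks converge to independent copies $Z_1,\dots,Z_T$ of $\sqrt T$ times a Gaussian sketch. Let $W$ be their average and $B_t=Z_t-W$. An orthogonal change of block coordinates shows that $W$ is a Gaussian sketch independent of
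$$S(f,\tilde f):=\frac1{T(T-1)}\sum_t(B_tf)'(B_t\tilde f),$$
and that this $S$ has the law specified in Sect. 4.

For a split, let $B$ be the sum of $B_t$ over the training blocks. The training and validation processes converge to $W+B/k$ and $W-B/(T-k)$. Averaged over splits, $B$ vanishes and $(Bf)'(B\tilde f)$ equals $k(T-k)S(f,\tilde f)$. By (A.1) and (A.2), the centered objective converges to
$$|W\phi_\gamma|^2-2(W\phi_\gamma)'W\phi_0+\lambda S(\phi_\gamma,\phi_\gamma)+2S(\phi_\gamma,\phi_0).$$
This is $Q(\phi_\gamma)$ up to a term not depending on $\gamma$.

### A.3 Leave-one-out

Let $\mathbf u=\mathbf w(\gamma)-\mathbf w^\circ$, and let $\mathbf u_j$ be its analogue without sample $j$. Put $r_j=e_j-\mathbf x_j'\mathbf u$. Finite second moments give $\max_j|\mathbf x_j|(1+|e_j|)=o_P(\sqrt n)$. Hence $\max_j|r_j-e_j|=o_P(1)$, and deleting any one sample changes the averaged Hessian by $o_P(1)$.

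The objective without sample $j$ has gradient $\mathbf x_j\psi_\gamma(r_j,g_j)$ at $\mathbf w(\gamma)$. Thus, uniformly in $j$,
$$\mathbf u-\mathbf u_j=n^{-1}\big(a_\gamma\Sigma+o_P(1)\big)^{-1}\mathbf x_j\psi_\gamma(r_j,g_j).$$
Expand $\ell_0$ at $r_j$. The sum of the second-order remainders is at most
$$O_P(n^{-2})\sum_j|\mathbf x_j|^4(1+|e_j|)^2=o_P(1).$$
Consequently,
$$n\mathcal L_{\rm out}(\gamma)=\sum_j\ell_0(r_j,g_j)+\frac1n\sum_j\mathbf x_j'\Sigma^{-1}\mathbf x_j\,(\phi_\gamma\phi_0)(e_j,g_j)+o_P(1).$$
The second term converges to $d\langle\phi_\gamma,\phi_0\rangle$. Applying (A.1) and (A.2) to the first gives (3).

For every scheme, $\hat\gamma_n$ is tight, the set $\{(\gamma,q):q(\gamma)=\min q\}$ is closed, and evaluation is continuous. This proves the last assertion. □

## Appendix B: Proof of Theorem 3

Let a set $\mathcal A\subset\mathcal H$ have radius $r$ and Gaussian width $\omega$, the expected supremum over $\mathcal A$ of one coordinate of $W$. The matrix deviation inequality (Liaw et al. 2017), applied to finite subsets, states that
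$$\mathbb P\Big(\sup_{f\in\mathcal A}\big||Wf|-\sqrt d\,\|f\|\big|>K(\omega+tr)\Big)\le2e^{-t^2}.\tag{B.1}$$

Let $\mathcal A$ consist of $\phi_0$, all $\phi_\gamma$, and all their partial derivatives. By (A4) and Dudley's entropy bound, it has finite width. Define
$$E_d=\sup_{f,\tilde f\in\mathcal A}\Big\{\big|(Wf)'W\tilde f-d\langle f,\tilde f\rangle\big|+\big|S(f,\tilde f)-d\langle f,\tilde f\rangle\big|\Big\}.$$
By (B.1) and polarization, every moment of $E_d/\sqrt d$ is bounded in $d$.

The gradients in $\gamma$ of $Q-\mathbb EQ$ and of $|W\phi_\gamma|^2-dv(\gamma)$ are bounded by $KE_d$. Also, $v(\gamma)-v^\star\ge|\gamma-\gamma^\star|^2/K$ on $\Gamma$. Since $Q(\phi_{\hat\gamma})\le Q(\phi^\star)$, we have $d(v(\hat\gamma)-v^\star)\le KE_d|\hat\gamma-\gamma^\star|$. It follows that
$$|\hat\gamma-\gamma^\star|\le KE_d/d,\qquad\big||W\phi_{\hat\gamma}|^2-|W\phi^\star|^2\big|\le KE_d^2/d.\tag{B.2}$$

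Define $Y(f)\in\mathbb R^m$ by
$$Y_i(f)=d^{-1/2}\big((Wf_i)'Wf-d\langle f_i,f\rangle\big),$$
and define $\tilde Y$ likewise from $S$. These are independent and centered, with
$$\operatorname{Cov}(Y_i(f),Y_j(f))=\|f\|^2M_{ij}+\langle f_i,f\rangle\langle f_j,f\rangle.\tag{B.3}$$
The covariance of $\tilde Y$ is this matrix divided by $s$.

Over $|\gamma-\gamma^\star|\le\delta$, the increments of $\phi_\gamma$ and its derivatives have radius and width $O(\delta^\alpha)$, where $\alpha$ is the Hölder exponent. Apply (B.1) and polarization after adjoining these increments, divided by $\delta^\alpha$, to $\mathcal A$. The two centered gradients then vary by only $O_P(\delta^\alpha\sqrt d)$ on this ball.

Note that $\langle f_i,\phi^\star\rangle=0$. For $\gamma=\gamma^\star+\mathbf u/\sqrt d$, uniformly over bounded $\mathbf u$, we obtain
$$
\begin{aligned}
\tau\big(Q(\phi_\gamma)-Q(\phi^\star)\big)&=\mathbf u'J\mathbf u+2\mathbf u'\big(Y(\phi^\star)-U\big)+o_P(1),\\
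|W\phi_\gamma|^2-|W\phi^\star|^2&=\mathbf u'J\mathbf u+2\mathbf u'Y(\phi^\star)+o_P(1),
\end{aligned}
$$
where $U=Y(\phi_{\rm mix})-\tilde Y(\phi_{\rm mix})$. Here we used $\tau(\phi^\star-\phi_0)=\phi^\star-\phi_{\rm mix}$ and $\tau(\lambda\phi^\star+\phi_0)=\phi_{\rm mix}$.

By (B.2) and the first expansion, $\sqrt d(\hat\gamma-\gamma^\star)=J^{-1}(U-Y(\phi^\star))+o_P(1)$. The second then gives
$$|W\phi_{\hat\gamma}|^2-|W\phi^\star|^2=U'J^{-1}U-Y(\phi^\star)'J^{-1}Y(\phi^\star)+o_P(1).$$
All terms are uniformly integrable by (B.2) and the moment bounds on $E_d$. Taking expectations with (B.3) proves (5). □

## Appendix C: The risk curve

### C.1 Proof of Theorem 4

Let $X\in\mathbb R^{q\times G}$, $\boldsymbol\xi\in\mathbb R^q$ and $\mathbf h\in\mathbb R^G$ have independent standard normal entries. Let $p$ be continuous and convex on a compact convex set $\mathcal Z\subset\mathbb R^G$, and let $a>0$. The convex Gaussian min-max theorem (Thrampoulidis et al. 2015) gives, for all $t$ and $\eta>0$,
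$$
\begin{aligned}
&\mathbb P\Big(\Big|\min_{\mathcal Z}\Big\{\frac{|X\mathbf z|^2}{aq}+p(\mathbf z)\Big\}-t\Big|>\eta\Big)\\
&\qquad\le2\,\mathbb P\Big(\Big|\min_{\mathcal Z}\Big\{\frac{(|\boldsymbol\xi||\mathbf z|-\mathbf h'\mathbf z)_+^2}{aq}+p(\mathbf z)\Big\}-t\Big|\ge\eta\Big).
\end{aligned}\tag{C.1}
$$
To obtain this form, apply that theorem to $\mathbf u'X\mathbf z-aq|\mathbf u|^2/4+p(\mathbf z)$, with $\mathbf u$ in a ball whose radius tends to infinity.

Let $P_G(c)=S(\lambda c+1,\lambda c+1)/(\lambda d)$ for finite $T$, and $P_G(c)=2\langle c,1\rangle$ for LOO. For $a>0$ and $b\in\mathbb R$, define
$$\Phi_G(a,b)=\min_c\Big\{\frac{|W(c-1+b)|^2}{ad}+P_G(c)\Big\},\qquad
\Phi(a,b)=\min_c\Big\{\frac{N(c-1+b)^2}{a}+P(c)\Big\}.$$

*Existence.* For feasible $c$ and any $L>0$,
$$\mathbb E\sigma hc\le KL+\|c\|\big(\mathbb E(h-L)_+^2\big)^{1/2}.\tag{C.2}$$
Taking $L$ large gives $N(c-1+b)\ge\|c\|/2-K$. Since $P\ge0$, the minimization may be restricted to a ball. A minimizer exists by weak compactness and convexity.

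*Convergence of values.* Apply (C.1) to $W$ conditionally on $S$, with $z_g=\sigma_g(c_g-1+b)/\sqrt G$. The resulting objective is still convex in $c$. For finite $T$, condition on its new Gaussian vectors and apply (C.1) again to the $ds\times G$ matrix defining $S$.

The final problem is the one defining $\Phi(a,b)$, with three changes. Expectations are taken under the empirical law of $(\sigma_g,h_g,\tilde h_g)$, $\kappa$ becomes $G/d$, and the norms acquire factors tending to one in probability.

Its value depends on the triple only through its law. Indeed, replacing $c$ by its conditional expectation given the triple preserves the constraints and linear terms, and does not increase the norms.

The empirical law converges in probability, in the quadratic Wasserstein distance, to the law of $(\sigma,h,\tilde h)$. Couple the triples so that their $L^2$ distance tends to zero. Then (C.2) confines both minimizations to a common ball, on which the difference of the objectives tends uniformly to zero. By (C.1), $\Phi_G(a,b)\to\Phi(a,b)$ in probability.

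*Convergence of derivatives.* Both value functions are convex in $(a,b)$, because their objectives are jointly convex in $(a,b,c)$. Freezing $c$ at a minimizer for $(a,b)=(1,0)$ gives a differentiable majorant that touches at $(1,0)$. Each value function is therefore differentiable there, with the gradient of its majorant.

Pointwise convergence of convex functions implies convergence of these gradients. Thus
$$\frac{|W(\hat c-1)|^2}{d}\to A^2\|c-1\|^2,\qquad\frac{(W1)'W(\hat c-1)}d\to A\langle1,c-1\rangle .$$
Also $|W1|^2/d\to v_0$. Hence $|W\hat c|^2/d\to\|1+A(c-1)\|^2$, which is $v^\star+\rho(\kappa)$ by (2). Finally, $|W(\hat c-1)|^2/d\le P_G(1)$ gives uniform integrability. □

### C.2 Proof of Theorem 5

At a solution $c$, abbreviate $N=N(c-1)$ and $\tilde N=\tilde N(\lambda c+1)$, and put $B=\tilde N/\|\lambda c+1\|$. For LOO, set $B=1$ and omit all terms containing $\tilde h$. Half the gradient of $F$, in the unweighted $L^2$ inner product, is
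$$D=A\sigma^2(c-1)+B\sigma^2(\lambda c+1)-\sqrt\kappa\,\sigma\big(Nh+\tilde N\tilde h/\sqrt s\big).$$
Optimality means that $\mathbb E(\tilde c-c)D\ge0$ for every feasible $\tilde c$. Taking normalized indicators for $\tilde c$ shows that $D\ge t:=\mathbb EcD$, with equality where $c>0$. When $A+\lambda B>0$, it follows that
$$c=\frac{\big(t+(A-B)\sigma^2+\sqrt\kappa\,\sigma(Nh+\tilde N\tilde h/\sqrt s)\big)_+}{(A+\lambda B)\sigma^2}.\tag{C.3}$$
Let $\theta=\mathbb P(c>0)$. If $N,\tilde N>0$, Gaussian integration by parts in their definitions gives
$$A=1-\frac{\kappa\theta A}{A+\lambda B},\qquad B=1-\frac{\kappa\theta\lambda B}{s(A+\lambda B)}.\tag{C.4}$$

(a) If $\rho=0$, then $A(c-1)=c^\star-1\ne0$. Hence $A,N>0$ and $c$ is a function of $\sigma$ alone. This contradicts (C.3).

(b) For $\kappa<1$, Cauchy–Schwarz gives $N\ge(1-\sqrt\kappa)\|c-1\|$, so the solutions stay bounded as $\kappa\to0$. On bounded feasible sets, $F$ converges uniformly to $\|c-c^\star\|^2/\tau$ plus a constant. Therefore
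$$c\to c^\star,\qquad N^2\to\Delta,\qquad\tilde N^2\to v^\star/\tau^2+\Delta .$$
By (C.4), $A$ and $B$ are $1+O(\kappa)$. Thus (C.3) reads
$$c=\big(t_1/\sigma^2+O(\kappa)+\sqrt\kappa\,\zeta/\sigma\big)_+,$$
where $t_1\to v^\star$. The variable $\zeta$ is centered Gaussian and independent of $\sigma$, with variance tending to $\tau^2(1+1/s)\Delta+v^\star/s$.

Removing the positive part changes $c$ by an exponentially small amount in $L^2$. The constraint $\mathbb Ec=1$ then gives $t_1=v^\star+O(\kappa)$. Hence $1+A(c-1)-c^\star=\sqrt\kappa\,\zeta/\sigma+O(\kappa)$ in $L^2$, which proves (b).

(c) Here $\Delta$ has exact order $\eta^2$. From $F(c)\le F(1)$ and (2),
$$(1-\sqrt\kappa)^2\|c-1\|^2\le N^2\le2\sqrt\Delta\,\|c-1\| .$$
So $N$ and $\|c-1\|$ are $O(\eta)$. Also $c\ne1$, since $D=\sigma^2$ would otherwise be constant. Hence $A\ge1-\sqrt\kappa$, and (C.3) becomes
$$c=\Big(1+A^{-1}\big(t/\sigma^2-1+\sqrt\kappa\,Nh/\sigma\big)\Big)_+ .$$
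Since $c\to1$, we have $t\to1$. The truncation is again exponentially small, and $\mathbb Ec=1$ gives $t=v^\star+o(\eta)$. Thus
$$A(c-1)=c^\star-1+\sqrt\kappa\,Nh/\sigma+o(\eta)\quad\text{in }L^2 .$$
Taking norms gives $N^2=\Delta+\kappa N^2+o(\eta^2)$ and $\rho=\kappa N^2+o(\eta^2)$, which proves (c).

(d) For finite $T$, the feasible function $4\cdot\mathbf 1\{h>0,\tilde h>0\}$ has $F=0$ once $\kappa$ is large.

For LOO, use $\tilde c=2\cdot\mathbf 1\{h>0\}$ in the optimality condition:
$$0\le A\langle\tilde c-1,c-1\rangle-\sqrt\kappa\,N\,\mathbb E\sigma h\tilde c-N^2+\mathbb E\sigma^2(\tilde c-c).$$
This implies $N\big(\sqrt{2\kappa/\pi}\,\mathbb E\sigma-\sqrt{v_0}\big)\le v_0$, so $N^2=O(1/\kappa)$. For every scheme, $|\sqrt\rho-\sqrt\Delta|\le N\to0$.

Finally, for LOO take $\tilde c$ proportional to $\mathbf 1\{h>0,\ \sigma^2\le\operatorname{ess\,inf}\sigma^2+\eta\}$. For large $\kappa$ we have $N(\tilde c-1)=0$. Then $F(c)\le F(\tilde c)$ gives $\mathbb E\sigma^2c\le\operatorname{ess\,inf}\sigma^2+\eta$, and $\eta>0$ is arbitrary. □

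### C.3 Proof of Proposition 1

Call the samples of one group in one block a *cell*. There are $O(d)$ cells, each of size $n_0=n/(GT)$, and $n_0/d\to\infty$. By (B.1) and a union bound, all normalized cell Gram matrices are $I+o_P(1)$ in operator norm. The same holds for all their convex combinations.

The sum $\sum_j\mathbf x_je_j$ over cell $(g,t)$ equals $|\mathbf e_{gt}|\boldsymbol\xi_{gt}$, where the $\boldsymbol\xi_{gt}$ are independent standard normal vectors. Moreover, $|\mathbf e_{gt}|/\sqrt{n_0}=\sigma_g+o_P(1)$ uniformly. Put
$$Z_tc=\sqrt{T/G}\sum_gc_g\sigma_g\boldsymbol\xi_{gt},$$
and construct $W$ and $S$ as in Sect. A.2. These maps have operator norm $O_P(\sqrt d)$.

The least squares formula now gives (A.1), with $z_\Omega$ replaced by the corresponding average of the $Z_t$ and with remainder $o_P(\sqrt d)\|c\|$. Complete the square in each validation loss. Up to a constant, $2n\mathcal L_{\rm out}$ becomes a nonnegative function $\tilde Q_n$ satisfying
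$$\big|\tilde Q_n(c)^{1/2}-\tilde Q(c)^{1/2}\big|\le o_P(\sqrt d)\,\|c\|\tag{C.5}$$
uniformly over feasible weights.

By the argument for (C.2), the set $\{c\ge0:\operatorname{avg}c\le1,\ \|c\|=r\}$ has Gaussian width at most
$$\sqrt G\big(KL+r(\mathbb E(h-L)_+^2)^{1/2}\big).$$
Choose $L$ and then $r$ large. By (B.1) and scaling, with probability tending to one, $|Wc|\ge\sqrt d\,\|c\|/2$ for every feasible $c$ with $\|c\|\ge r$.

Since $\tilde Q_n(1)=O_P(d)$, the selected weights $\hat c_n$ have norm $O_P(1)$, and so does $\hat c$. Hence (C.5) gives $\tilde Q(\hat c_n)-\tilde Q(\hat c)=o_P(d)$. Optimality of $\hat c$ over a convex set bounds this difference below by $|W(\hat c_n-\hat c)|^2$. Therefore $\sqrt n(\hat{\mathbf w}-\mathbf w^\circ)=W\hat c+o_P(\sqrt d)$, and Theorem 4 completes the proof. □
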